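# Sharp Limits of Convex PDE Bounds in Active Simple Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Vijayan bound the optimal error exponent of Active Simple Hypothesis Testing (ASHT) by convex relaxations of a Hamilton–Jacobi equation. We determine what fraction of the exponent such lower bounds can certify, in the worst case over finite channels with full support. With any fixed number of convex pieces, the fraction is exactly $1/2$. If the exact solution may also be used once at most $k$ hypotheses remain, it is exactly $2-\sqrt2\approx0.586$, for every fixed $k\ge2$. One piece and $k=2$ suffice. They give a single-letter formula that determines the exponent within a factor $1+1/\sqrt2$, improving on the factor $2$ of the one-shot bound. We also show that the upper bounds of Mandal and Vijayan never improve on the one-shot bound.

## I. Introduction

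In ASHT, a controller must identify one of $m$ known channels from a fixed number of adaptively chosen inputs. The optimal error exponent $e^*$ is a value of the solution of an $m$-dimensional Hamilton–Jacobi equation [Vij25]. Neither the Hamiltonian nor the initial datum is convex in general. Mandal and Vijayan [MV26] obtain explicit bounds by replacing one of them with a convex or concave function. Their method leaves much freedom, and we ask how close to $e^*$ its best use can come.

We allow two extensions of the method. A lower bound may be glued together from $N$ convex pieces. It may also use the exact solution in an *endgame*, meaning the states where at most $k$ hypotheses are still plausible. Write $L_{N,k}$ for the best bound of this kind (Definition 2). Our main result is that, for every $N\ge1$ and $k\ge2$,

$$
\sup\frac{e^*}{L_{N,0}}=2,\qquad \sup\frac{e^*}{L_{N,k}}=1+\frac1{\sqrt2}.
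$$

The suprema range over all finite instances with full support, with $m$ unrestricted. So the two-hypothesis endgame, which has a closed form, improves the worst case. No larger fixed endgame and no fixed number of pieces improves it further.

The constant comes from a scheduling conflict. A nearly eliminated hypothesis can still hold out for a long time against the leading one, so it should be eliminated early. A convex set averages states with different leaders, and averaging revives eliminated hypotheses. Theorem 1 compensates by oversampling against them. Theorem 2 shows that this amount of oversampling is necessary.

## II. Problem Formulation

An instance consists of $m\ge2$ distinct channels $P^i=(P^i_a)_{a\in\mathcal A}$. The action set $\mathcal A$ is finite, and every $P^i_a$ has full support on a finite set $\mathcal Y$. A policy with budget $\nu$ chooses $\nu$ actions causally, observes an output of the true channel after each, and returns a guess $\hat\imath_\nu$.

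**Definition 1.** The *minimax-optimal exponent* is
$$
e^*=\sup\ \min_{i\in[m]}\ \liminf_{\nu\to\infty}-\frac1\nu\log\mathbb P_i(\hat\imath_\nu\ne i),
$$
where the supremum is over sequences of policies.

For a family $Q=(Q_a)_a$ of distributions on $\mathcal Y$, put
$$
y_a(Q)=\big(D(Q_a\|P_a^i)\big)_{i\in[m]},\qquad Y(Q)=\operatorname{conv}\{y_a(Q):a\in\mathcal A\}\subset\mathbb R^m_+ .
$$
We write $x_{(2)}$ for the second smallest coordinate of $x$.

## III. Related Work

Hayashi [Hay09] solved the case $m=2$. Nitinawarat, Atia and Veeravalli [NAV13] found the optimal non-adaptive exponent and showed that adaptivity helps for $m=3$. Komiyama, Tsuchiya and Honda [KTH22] introduced upper bounds $R^{go}_B\le R^{go}_1$ that converge to $e^*$ as $B\to\infty$. The first is the *one-shot bound*
$$
R_1^{go}=\min_Q\max_{y\in Y(Q)}y_{(2)} .
$$
Working in best arm identification, Komiyama, Jang and Honda [KJH25] showed that half of the one-shot bound is achievable. To our knowledge, this factor $2$ is the best published instance-independent guarantee for a single-letter formula. Better constants are known in special models, such as Gaussian best arm identification [KK26].

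Vijayan [Vij25] proved that $e^*=V(0,1)$, where $V$ is the viscosity solution of
$$
\partial_tV+H(\nabla V)=0,\qquad V(x,0)=x_{(2)},\tag{1}
$$
with $H=\min_aH_a$ and $H_a(p)=-\min_Qp\cdot y_a(Q)$. That paper also connected ASHT to Blackwell approachability [Bla56]. The bounds of [MV26] apply Hopf formulae to relaxations of (1), and are conjectured there to improve on $R^{go}_B$.

Our certificates are the stable bridges of Krasovskii and Subbotin [KS88]. Analyzing a game by its last three and last two candidates goes back to Berlekamp's work on feedback coding [Ber64].

## IV. Preliminaries

We use the comparison principle [CL83] and the Hopf and Hopf–Lax formulae [BE84]. Since $H$ is globally Lipschitz, they apply to locally Lipschitz data. We also use the game representation of $V$.

**Fact 1** ([Sou99]; see [Vij25]). *Start at $x$ and play for time $t$ in steps of length $\delta$. Each step adds $\delta y$ to the state, and the controller maximizes the final value of $x_{(2)}$ against nature. Consider either order of play:*

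- *the controller picks $a$, then nature picks $Q$, and $y=y_a(Q)$;*
- *nature picks $Q$, then the controller picks $y\in Y(Q)$.*

*In both cases the value tends to $V(x,t)$ as $\delta\to0$. The same holds, with the corresponding Hamiltonian, for any compact sets of increments in place of the sets $\{y_a(Q)\}_Q$.*

In particular, $V$ is nondecreasing in $x$ and $t$, and $V(0,t)=te^*$. Call hypothesis $i$ *alive* at $x$ if $x_i<1$, and *dead* otherwise. The time needed to kill all but one hypothesis is
$$
\tau(x)=\min\{t\ge0:V(x,t)\ge1\},\qquad \tau(0)=1/e^* .
$$
For $i\ne j$ and $b,b'\ge0$, define
$$
f_{ij}(b,b')=\inf_{0<\lambda<1}\frac{\lambda b+(1-\lambda)b'}{-H(\lambda e_i+(1-\lambda)e_j)} .
$$
This function is continuous, concave, nondecreasing and positively homogeneous.

**Lemma 1.** *If $i$ and $j$ are alive at $x$, then $\tau(x)\ge f_{ij}(1-x_i,1-x_j)$. Equality holds if no other hypothesis is alive.*

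*Proof.* Let $V_{ij}$ be the solution with datum $\max(x_i,x_j)$. The Hopf formula gives $V_{ij}(x,t)=\max_{p\in[e_i,e_j]}\{p\cdot x-tH(p)\}$. Increments in the game are nonnegative, so Fact 1 gives
$$
\min\Big\{V_{ij},\ \min_{l\ne i,j}x_l\Big\}\le V\le V_{ij}.
$$
Now solve $V_{ij}\ge1$ for $t$, noting that $H(e_i)=H(e_j)=0$. ∎

For each $Q$ we have $H(p)\ge-\max_{y\in Y(Q)}p\cdot y$. By comparison and the Hopf–Lax formula, every locally Lipschitz subsolution $U$ of the equation in (1) therefore satisfies
$$
U(x,s+t)\le\max_{y\in Y(Q)}U(x+ty,s).\tag{2}
$$
Taking $U=V$ gives $e^*\le R_1^{go}$. The next definition records what (2) says about level sets.

**Definition 2.** A *certificate of length $T$* is a family of sets $Z_t\subset\mathbb R^m_+$, $0\le t\le T$, such that:

- $0\in Z_0$, and $x_{(2)}\ge1$ on $Z_T$;
- (*stability*) for all $t<t'$, all $x\in Z_t$ and all $Q$, the set $x+(t'-t)Y(Q)$ meets $Z_{t'}$.

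It has *type $(N,k)$* if each $Z_t$ agrees with a union of $N$ convex sets on the states with more than $k$ hypotheses alive. We let $L_{N,k}$ be the supremum of $1/T$ over certificates of type $(N,k)$.

**Lemma 2.** *A certificate of length $T$ proves $e^*\ge1/T$. If $U$ is a locally Lipschitz subsolution with $U(x,0)\le x_{(2)}$ and $U(0,1)=\gamma>0$, then the sets $Z_t=\{x\ge0:U(\gamma x,1-\gamma t)\ge\gamma\}$ form a certificate of length $1/\gamma$.*

*Proof.* In the second game of Fact 1, stability lets the controller keep the state in $Z_t$. Hence $V(0,T)\ge1$. The second claim follows from (2). ∎

Thus $L_{N,k}$ covers every such subsolution that is a maximum of $N$ concave functions of $x$ outside the endgame. The pieces may depend arbitrarily on time and on the instance.

Multiplying all the vectors $y_a(Q)$ by a constant only changes the unit of time. It multiplies $e^*$ and all our bounds by that constant, and we use such rescalings freely.

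## V. Bounds on the Solution of (1)

### A. Bounds using a single convex relaxation

The bounds of [MV26] arise in four ways. The datum is replaced by a concave minorant or a convex majorant, or the Hamiltonian is replaced by a mixture $\sum_aw_aH_a$ or by $H^{**}$.

**Proposition 1.** *Every lower bound obtained in these ways is at most $L_{1,0}$, and every upper bound is at least $R_1^{go}$. Moreover, $L_{1,0}\ge R_1^{go}/2$.*

*Proof.* Let $K_a=\operatorname{conv}\{y_a(Q)\}_Q$.

A concave datum has a Hopf solution that is concave in $x$, so Lemma 2 gives a certificate of type $(1,0)$. Next, if a convex set $C\subset\mathbb R^m_+$ meets every $Y(Q)$, then $Z_t=tC$ is stable. Hence $L_{1,0}\ge\inf_{y\in C}y_{(2)}$. For $C=\sum_aw_aK_a$, this infimum is the Hopf–Lax value for $\sum_aw_aH_a$.

Now let $C$ be the convex hull of the inner maximizers in the definition of $R^{go}_1$. Then $y_i+y_j\ge R_1^{go}$ on $C$ for all $i\ne j$. This gives $L_{1,0}\ge R_1^{go}/2$, recovering the factor of [KJH25].

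Let $\psi\ge x_{(2)}$ be convex, and let $\gamma$ be the upper bound that it gives. Comparison with $H_a$ yields points $z_a\in K_a$ with $\psi(z_a)\le\gamma$. So $x_{(2)}\le\gamma$ on their convex hull. By convexity of divergence, some $Q$ has $y_a(Q)\le z_a$ for all $a$, and therefore $R_1^{go}\le\gamma$.

Finally, the bound from $H^{**}$ is $\inf\{z_{(2)}:z\in\bigcap_aK_a\}$. The same argument applies with every $z_a=z$. ∎

Since $R^{go}_B\le R^{go}_1$, these upper bounds cannot give the improvement over $R^{go}_B$ conjectured in [MV26].

### B. Bounds using a two-hypothesis endgame

Call a number $\theta$ and weights $\mu=(\mu_{ij})_{i\ne j}$ *admissible* if
$$
\theta\ge\frac1{2R_1^{go}},\qquad \mu_{ij}\ge\theta,\qquad f_{ij}(b,b')\le\mu_{ij}b+\mu_{ji}b'\quad\text{for all }b,b'\ge0 .
$$
Define
$$
R(\theta,\mu)=\min_Q\max_{y\in Y(Q)}\min\left\{y_{(2)},\ \min_{i\ne j}\frac{\mu_{ij}y_i+\mu_{ji}y_j}{\mu_{ij}+\mu_{ji}-\theta}\right\},
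\qquad
\Lambda=\sup_{\text{admissible}}\frac1{\theta+1/R(\theta,\mu)} .
$$
These are finite-dimensional optimizations that do not involve $V$.

**Theorem 1.** *For every instance,*
$$
\Lambda\le L_{1,2}\le e^*\le\Big(1+\frac1{\sqrt2}\Big)\Lambda .
$$

*Proof.* The middle inequality is Lemma 2. For the other two, note that $R(\theta,\mu)\ge1/T_0$ holds exactly when every $Q$ has a vector $d\in T_0Y(Q)$ with
$$
d_{(2)}\ge1,\qquad \mu_{ij}(1-d_i)+\mu_{ji}(1-d_j)\le\theta\quad\text{for all }i\ne j.\tag{3}
$$

**Step 1: the certificate.** Fix admissible parameters, and put $T_0=1/R(\theta,\mu)$ and $T=T_0+\theta$. For each $Q$, choose $d(Q)$ as in (3), and choose $c(Q)\in Y(Q)$ with $c(Q)_{(2)}\ge1/(2\theta)$. Let $\mathcal D$ and $\mathcal C$ be the convex hulls of these two families. Define the convex sets
$$
X_t=(t/T_0)\mathcal D\quad(t\le T_0),\qquad X_t=\mathcal D+(t-T_0)\mathcal C\quad(t\ge T_0).
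$$

For a triple $S$ of hypotheses and $i\in S$, let $\bar\mu_i=\max_{j\in S\setminus\{i\}}\mu_{ij}$. We claim that
$$
\sum_{i\in S}\bar\mu_i(1-x_i)\le T-t\qquad(x\in X_t,\ t\ge T_0).\tag{4}
$$
At $x=d(Q)$, at most one term is positive. If it is term $i$, choose $j$ attaining $\bar\mu_i$. The sum is then at most $\mu_{ij}(1-d_i)+\mu_{ji}(1-d_j)\le\theta$. Also, at least two coordinates of $c(Q)$ in $S$ are at least $1/(2\theta)$, so $\sum_{i\in S}\bar\mu_ic_i(Q)\ge1$. Linearity gives (4).

Let $E_t$ be the set of states with at most two hypotheses alive and $\tau(x)\le T-t$. This family is stable by (2). Put $Z_t=X_t$ for $t<T_0$, and
$$
Z_t=E_t\cup\{x\in X_t:\text{at least three are alive}\}\qquad(t\ge T_0).
$$
Lemma 1 and (3) give $X_{T_0}\subset Z_{T_0}$. By (4), $Z_T=E_T$, so $x_{(2)}\ge1$ on $Z_T$.

To check stability, move with velocity $d(Q)/T_0$ until time $T_0$. Then move with velocity $c(Q)$ for as long as three hypotheses are alive. When this second motion ends, the survivors lie in a triple whose coordinates are all at most $1$. By Lemma 1 and (4), the state is then in $E_t$. So $Z$ is a certificate of type $(1,2)$, and $\Lambda\le L_{1,2}$.

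**Step 2: the weights.** For the last inequality, rescale so that $\tau(0)=2$, and take $\theta=1$. Then $\theta\ge1/(2R_1^{go})$. It suffices to find admissible weights for which (3) holds with $T_0=1+\sqrt2$.

On $[1,2]$ define
$$
r(z)=\sqrt{1+(z-1)^2},\qquad A(z)=z-1+r(z),\qquad W=A'=A/r .
$$
Then $A(1)=W(1)=1$, and $W'=r^{-3}$ is positive and decreasing. Integration by parts gives
$$
1+\int_1^F(1-z/F)W'(z)\,dz=\frac{A(F)}F\qquad(1\le F\le2).\tag{5}
$$
In particular, $A(F)/F$ is increasing.

Fix a pair $i,j$ and write $f=f_{ij}$. Lemma 1 gives $f(1,1)\le2$. If $f(b,b')\le b+b'$ everywhere, set $\mu_{ij}=\mu_{ji}=1$.

Otherwise, $\{f>b+b'\}$ is a convex cone that misses the diagonal. Label the pair so that this cone lies in $\{b'<b\}$. Let $\kappa\in(1,2]$ be the least number with $f(1,s)\le\kappa+s\,r(\kappa)$ for all $s\in[0,1]$. Set
$$
\mu_{ij}=\kappa,\qquad \mu_{ji}=\rho:=r(\kappa).
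$$
These weights are admissible. By minimality of $\kappa$, some $s\in[0,1]$ satisfies
$$
F:=f(1,s)=\kappa+s\rho\le2 .
$$

**Step 3: the response to $Q$.** Apply (2) to $V$ on finer and finer time grids. The Arzelà–Ascoli theorem gives a continuous nondecreasing path $x(t)\in tY(Q)$, $0\le t\le 2$, with $\tau(x(t))\le2-t$. Put $\xi(z)=x(2-z)$ and
$$
d=\xi(0)+\int_1^2\xi(z)W'(z)\,dz .
$$
Thus $d$ is one complete run of the path plus a mixture of its initial segments. By (5) at $2$, we have $d\in(1+\sqrt2)Y(Q)$. Also $d_{(2)}\ge\xi(0)_{(2)}\ge1$. This already gives (3) for pairs with weights $(1,1)$.

For any other pair, (3) reads
$$
I:=\kappa d_i+\rho d_j\ge\kappa+\rho-1=A(\kappa).
$$
Since $\tau(\xi(z))\le z$, Lemma 1 shows that each $z\in[1,F]$ satisfies at least one of
$$
\text{(α)}\quad\xi_i(z)\ge1-z/F,\qquad\qquad\text{(β)}\quad\xi_j(z)\ge1-sz/F .
$$
The affine function $\rho(1-sz/F)-\kappa(1-z/F)$ equals $\rho(1-s)\ge0$ at $z=F$. At $z=1$ it equals $\rho-1+\kappa(2/F-1)\ge0$. So either alternative implies
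$$
\kappa\xi_i(z)+\rho\xi_j(z)\ge\kappa(1-z/F).\tag{6}
$$
If $\xi_i(0)\ge1$, then (5) and (6) give $I\ge\kappa A(F)/F\ge A(\kappa)$.

Otherwise $\xi_j(0)\ge1$. Let $\zeta$ be the least point of $[1,F]$ at which (α) holds. It exists because (α) holds at $F$. Then $\xi_i\ge1-\zeta/F$ on $[0,\zeta]$, and (β) holds on $[1,\zeta)$. Using (6) on $[\zeta,F]$, we get $I\ge J(\zeta)$, where
$$
J(\zeta)=\rho+\kappa\Big(1-\frac\zeta F\Big)W(\zeta)+\rho\int_1^\zeta\Big(1-\frac{sz}F\Big)W'\,dz+\kappa\int_\zeta^F\Big(1-\frac zF\Big)W'\,dz .
$$
The derivative $J'(\zeta)=-\kappa W(\zeta)/F+\rho(1-s\zeta/F)W'(\zeta)$ is decreasing. So $J$ is concave, and it suffices to check the endpoints. By (5),
$$
J(1)=\rho-\frac\kappa F+\frac{\kappa A(F)}F\ge A(\kappa),\qquad
J(F)=\rho\left[W(F)-s\Big(W(F)-\frac{A(F)}F\Big)\right].
$$
Since $(2-F)(2-r(F))\ge0$, we have
$$
W(F)-\frac{A(F)}F=\frac{r(F)+F-2}{F\,r(F)}\le\frac12 .
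$$
Put $u=F-1$ and $v=\kappa-1$, so that $u-v=s\rho$. Then
$$
W(F)-W(\kappa)=\frac u{r(F)}-\frac v\rho=\frac{s(u+v)}{r(F)\big(u\rho+v\,r(F)\big)}\ge\frac s{r(F)^2}\ge\frac s2 .
$$
Hence $J(F)\ge\rho W(\kappa)=A(\kappa)$. This proves (3), so $1/\Lambda\le2+\sqrt2=(1+1/\sqrt2)/e^*$. ∎

### C. Limits of convex pieces and larger endgames

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $N\ge1$ and $k\ge0$, there is an instance with at most $C(N^C+k)$ hypotheses, actions and outputs on which*
$$
e^*\ge\Big(1+\frac1{\sqrt2}-\varepsilon\Big)L_{N,k}.
$$
*For $k=0$, the instance satisfies $e^*\ge(2-\varepsilon)L_{N,0}$.*

The construction uses the following result.

**Fact 2** ([EH66]). *For all $h,\chi\ge2$ there is an $h$-uniform hypergraph with no Berge cycle of length $2$, $3$ or $4$, in which every $\chi$-colouring of the vertices has a monochromatic hyperedge. For fixed $h$, the number of vertices can be taken polynomial in $\chi$.*

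*Proof of Theorem 2.*

**Step 1: the instance.** Let $n$ be large, and put
$$
\eta=n^{-3},\qquad\sigma=1-1/n,\qquad\chi=N(2n^3+1)^{n+1}.
$$
Take the hypergraph of Fact 2 with $h=2n$. Split each hyperedge into $n$ disjoint directed arcs, one of each *level* $1,\dots,n$. The underlying graph of the arcs is simple and has no triangles or $4$-cycles.

The hypotheses are the vertices, together with $k+1$ *timers* of each level. Let $m$ be their total number, and put $M=mn$. The outputs are also indexed by $[m]$. For a vertex $v$, let $\Omega_v$ consist of $v$, its neighbours and all timers. For a timer $v$, let $\Omega_v=\{v\}$.

For an output $v$ and a level $\ell$, define $c^{v,\ell}\in\mathbb R^m_+$ as follows. Set $c^{v,\ell}_v=0$, and set $c^{v,\ell}_i=M$ for $i\notin\Omega_v$. For the remaining coordinates, set
$$
c^{v,\ell}_i=\begin{cases}
n&\text{if } i\text{ is a timer of level }\ell,\text{ or }v\to i\text{ is an arc of level }\ell,\\
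n/\ell'&\text{if } i\to v\text{ is an arc of level }\ell'\ge\ell,\\
0&\text{otherwise.}
\end{cases}
$$
The actions are the maps $a:[m]\to[n]$ that are constant outside at most one output. There are at most $mn^2$ of them. The channels are
$$
P^i_a(v)\propto\exp\big(-\beta c_i^{v,a(v)}\big),\qquad\beta=(\log m)/\eta .
$$
Each normalizing constant lies in $[1,m]$, and each distribution on $[m]$ has entropy in $[0,\log m]$. So after dividing all divergences by $\beta$,
$$
\Big\|y_a(Q)-\sum_vQ_a(v)\,c^{v,a(v)}\Big\|_\infty\le\eta.\tag{7}
$$

**Step 2: the optimal exponent.** Consider the ideal game in which the controller picks $a$, nature picks $v$, and the velocity is $c^{v,a(v)}$. We show that the controller kills all but one hypothesis by time $1+3/n$, up to errors that vanish with the step length. Letting nature mix outputs does not change the Hamiltonian, so Fact 1 and (7) then give
$$
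e^*\ge(1+3/n)^{-1}-\eta.\tag{8}
$$

Once output $v$ has occurred for total time $1/M$, everything outside $\Omega_v$ is dead. The controller disregards the occurrences before that point, at a total cost of at most $m/M=1/n$. We may therefore assume that output $v$ kills everything outside $\Omega_v$ at once. In particular, a timer output ends the game.

The controller follows a schedule of constant actions. It plays levels $n,n-1,\dots,2$ for time $1/n$ each, and then level $1$ for time $2/n$. This kills all timers. If a single vertex is output throughout, it also kills all neighbours of that vertex.

Suppose a second vertex is output. If the two are not adjacent, at most one vertex survives, because there are no $4$-cycles. If they form an arc $i\to j$ of level $\ell$, no vertex other than $i,j$ survives, because there are no triangles. While both are alive, the controller changes $a(i)$ to $\ell$ and pauses the schedule during steps with output $i$. These steps raise $x_j$ at rate $n$, so they take at most $1/n$ in total.

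Suppose both $i$ and $j$ survive the schedule. Then no third vertex was output. The last $(\ell+1)/n$ of the schedule begins with level $\ell$ and uses only levels at most $\ell$. Output $i$ advanced this part only before the second vertex appeared. It did so for less than $1/n$, since otherwise $j$ would be dead. So output $j$ occupied at least $\ell/n$ of this part, and raised $x_i$ at rate $n/\ell$. This kills $i$, a contradiction. The total time is at most $1+3/n$, which proves (8).

**Step 3: states in a common convex piece.** Let $Z$ be a certificate of type $(N,k)$ and length $T$. We bound $T$ from below, so we may assume $T\le2$. Divide $[0,T]$ into $2n^3$ equal steps.

For a vertex $v$, let $Q^v$ put all mass on output $v$ under every action. Stability gives states $x^v(t)\in Z_t$ at the grid times, starting from $0$ and moving with velocities in $Y(Q^v)$. Let $s^v_\ell(t)$ be the time that this path allots to actions with $a(v)=\ell$. By (7),
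$$
\sum_\ell s_\ell^v(t)=t,\qquad\Big\|x^v(t)-\sum_\ell s^v_\ell(t)\,c^{v,\ell}\Big\|_\infty\le2\eta .
$$
At time $T$ the vertex $v$ is alive, so every timer is dead. Hence $ns^v_\ell(T)\ge1-2\eta>\sigma$ for all $\ell$.

If $k=0$, put $t_v=T$. If $k\ge1$, let $t_v$ be the first grid time at which $n\min_\ell s^v_\ell\ge\sigma$. At that time this minimum is at most $\sigma+n\eta$, so the $k+1$ timers of some level are alive. In both cases more than $k$ hypotheses are alive at $x^v(t_v)$. This state therefore lies in one of the $N$ convex pieces for time $t_v$.

Colour $v$ by $t_v$, by the index of that piece, and by the integers $\lfloor s^v_\ell(t_v)/\eta\rfloor$. There are at most $\chi$ colours, so some hyperedge is monochromatic. Let $t_*$ be its common time and $X$ its common piece. Fix one of its vertices $v_0$, and put
$$
W_\ell=ns_\ell^{v_0}(t_*)\ge\sigma,\qquad A_\ell=\frac1n\sum_{\ell'\le\ell}W_{\ell'} .
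$$
Then $A_n=t_*$, and every vertex $v$ of the hyperedge has $ns^v_\ell(t_*)\le W_\ell+n\eta$.

Let $i\to j$ be the arc of level $\ell$ in this hyperedge. Put $\kappa=\ell/n$ and $q=\sigma/W_\ell$, and consider
$$
x=q\,x^i(t_*)+(1-q)\,x^j(t_*)\in X .
$$
Its coordinates satisfy
$$
x_j\le\sigma+(n+2)\eta<1-2\eta,\qquad x_i\le(1-q)A_\ell/\kappa+(n+2)\eta .
$$
If $k\ge1$, the timers of a level minimizing $W$ are at most $\sigma+(2n+2)\eta<1$. So more than $k$ hypotheses are alive at $x$, and hence $x\in Z_{t_*}$.

Apply stability from $x$ to time $T$ with $Q^j$. Coordinate $j$ grows by at most $2\eta$, so $j$ stays alive and $i$ must die. Coordinate $i$ grows at rate at most $1/\kappa+\eta$. Writing $\theta=T-t_*+(n+4)\eta$, we obtain $(1-q)A_\ell\ge\kappa-\theta$. Equivalently,
$$
(W_\ell-\sigma)\Big(A_\ell+\theta-\frac\ell n\Big)\ge\sigma\Big(\frac\ell n-\theta\Big)\qquad(1\le\ell\le n).\tag{9}
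$$

**Step 4: summing over levels.** Put $\Phi_\ell=\theta+A_\ell-\sigma\ell/n$, so that $\Phi_0=\theta>0$. The increments $\Delta_\ell=\Phi_\ell-\Phi_{\ell-1}=(W_\ell-\sigma)/n$ are nonnegative and sum to at most $2$. By (9),
$$
\Delta_\ell\Phi_\ell\ge g_\ell:=\frac\sigma n\Big(\frac\ell n-\theta\Big)_+ .
$$
It follows that
$$
\Phi_\ell^2-\Phi_{\ell-1}^2\ge2g_\ell-\Delta_\ell\sqrt{2/n}.
$$
Indeed, if $\Delta_\ell\le\sqrt{2/n}$, write the left side as $2\Delta_\ell\Phi_\ell-\Delta_\ell^2$. Otherwise the left side is at least $\Delta_\ell^2>2/n\ge2g_\ell$. Summing over $\ell$ gives
$$
\Phi_n^2\ge\theta^2+\sigma(1-\theta)_+^2-2\sqrt{2/n}.
$$
Here $0<\Phi_n=T-1+O(1/n)$, and $\theta^2+(1-\theta)_+^2\ge1/2$. Therefore
$$
T\ge1+1/\sqrt2-O(n^{-1/2}).
$$
If $k=0$, then $t_*=T$ and $\theta=O(n^{-2})$, so $T\ge2-O(n^{-1/2})$.

The implied constants are absolute. Combining these bounds with (8) and choosing $n$ in terms of $\varepsilon$ proves both inequalities. The size bound follows from Fact 2. ∎

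Since $L_{N,k}$ is nondecreasing in $N$ and $k$, Proposition 1 and the two theorems give the result stated in the introduction.

**Corollary 1.** *Fix $N\ge1$ and $k\ge2$. Over all finite instances with full support, $\sup e^*/L_{N,0}=2$ and $\sup e^*/L_{N,k}=1+1/\sqrt2$. In particular, the constant in Theorem 1 is optimal for $\Lambda$.*

**Remark.** By its size bound, Theorem 2 also covers certificates with $m^{o(1)}$ pieces and endgames on $o(m)$ hypotheses. It does not cover certificates with a separate piece for each hypothesis, and it does not restrict formulas of other kinds. Theorem 1 is a worst-case guarantee, and other bounds can exceed $\Lambda$ on particular instances.

## VI. Conclusion

In the worst case, lower bounds for (1) with a bounded number of convex pieces certify exactly half of the optimal exponent. Solving the last two hypotheses exactly raises the fraction to $2-\sqrt2$, and a single-letter formula attains it. Any further uniform gain within this framework needs $m^{\Omega(1)}$ pieces or an endgame on $\Omega(m)$ hypotheses. We leave open the best fraction attainable with polynomially many pieces.
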